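# The Price of Core-by-Core Control of Singular Values of Convolutional Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lipschitz constant of a factorized convolutional layer is usually controlled by bounding each factor separately. Senderovich et al. (2022) showed that this costs nothing in a tensor-train format that keeps all spatial modes in one core. We ask what it costs when the spatial modes are spread over several cores, and answer for every arrangement of the cores. For $d$ axes and a filter size $k$ dividing the image size, the best product of factor norms exceeds the true norm by a worst-case factor of exactly $k^{(d-\omega)/2}$. Here $\omega$ is the largest number of axes that are simultaneously between their first and last use. The worst case is an orthogonal convolution, and neither width nor nonlinearity reduces the loss. A palindromic order of the axes is lossless. If its filters are too short to exceed the original receptive field, the loss is asymptotically $(\frac2\pi\ln k)^{d-1}$.

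## 1 Introduction

Robustness certificates and generalization bounds for convolutional networks depend on the largest singular values of their layers. These values are expensive to compute for a full kernel, so it is attractive to split the kernel into small cores and control each core separately.

Senderovich et al. (2022) do this with a tensor-train (TT) decomposition into three cores. The outer two can be made orthogonal, after which the middle one carries all nonzero singular values of the layer. Their middle core contains every spatial mode, and they leave open whether formats such as the tensor ring or the canonical (CP) decomposition admit a similar result.

Many efficient architectures do separate the spatial modes, for example into a $k\times1$ and a $1\times k$ convolution. With enough channels, such a pair represents every kernel. We ask whether it still does so under norm constraints: *is every 1-Lipschitz convolution a composition of 1-Lipschitz factors of the prescribed shapes, and if not, by how much must it be scaled down?* We obtain four results.

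1. We find the exact worst-case loss for every sequence of factor shapes, with unrestricted ranks. This identifies all sequences for which singular values can be read off one core. It rules out tensor-ring and CP formats with separate spatial cores.
2. We find the exact error with which nonlinear networks of the same shape can approximate the worst kernel. It is the same as for linear ones.
3. We determine the loss of the palindromic order with the shortest filters, including its leading constant.
4. We show that in two dimensions a wide Gaussian kernel incurs a constant fraction of the worst loss.

Sec. 2 reviews earlier work and Sec. 3 states the main theorem. Sec. 4 develops its consequences, Sec. 5 gives examples, and Sec. 6 discusses limitations. All proofs are in the Appendix.

## 2 Related Work

### 2.1 Singular Values of Convolutions

Sedghi et al. (2019) compute the singular values of a periodic layer by the Fourier transform. Singla and Feizi (2021) and Grishina et al. (2024) give cheaper upper bounds, the latter within a factor $k^{d/2}$ of the true norm. Runkel et al. (2021) normalize depthwise separable layers factor by factor. Li et al. (2019) compose one-dimensional orthogonal convolutions and observe that reordering them can produce a kernel outside their parametrization. Our lower bound shows that order still matters when the factors may be wide, non-orthogonal and nonlinear.

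### 2.2 Factorization Norms

When each axis is used once, the best product of factor norms is a Haagerup tensor norm. The closest earlier result is the completely bounded Bohnenblust–Hille inequality of Arunachalam, Dutt, Escudero Gutiérrez and Palazuelos. Its extremizers are chains of Hadamard matrices, classified by Núñez-Alarcón et al. (2026) and familiar from Forrelation (Aaronson and Ambainis, 2015). By Hölder's inequality and duality, these results give the value $k^{(d-1)/2}$ for one complex channel, each axis used once, and a filter as large as the image. We use Hadamard chains as a building block. The new points are arbitrary repetitions of axes, small filters on large images, real orthogonal extremizers, and nonlinear factors.

Lemma 1 adapts a factorization argument from operator theory (Peller, 1982; Hartz, 2023). Hartz combines Landau's coefficients with Hilbert's inequality to obtain the constant $\frac1\pi\ln k+O(1)$ in a one-variable von Neumann inequality with operator coefficients. Theorem 3 uses the same two tools for a different extremal problem. Our lossless construction resembles the compute–uncompute pattern of quantum algorithms. Related work on quantum signal processing (arXiv:2612.38137) studies the number of queries needed for tight normalization, whereas we prescribe their order.

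### 2.3 Tensor Decompositions of Kernels

Spatial modes are separated in CP convolutions (Lebedev et al., 2015), Inception (Szegedy et al., 2016) and (2+1)D video networks (Tran et al., 2018). Hayashi et al. (2019) enumerate many further formats. These works concern accuracy and computational cost.

## 3 Rank-independent Loss of Factorization

Sec. 3.1 fixes notation. Sec. 3.2 defines the loss and computes it.

### 3.1 Periodic Convolutional Layers

Write $[m]=\{0,\dots,m-1\}$, let $\mu_m$ be the set of $m$-th roots of unity, and assume $n\ge k\ge2$. A signal is a map $X\colon\mathbb Z_n^d\to\mathbb R^{c_{\rm in}}$. A kernel is a family of matrices $K_p\in\mathbb R^{c_{\rm out}\times c_{\rm in}}$, $p\in\mathbb Z_n^d$. It has *filter size* $k$ if it vanishes outside $[k]^d$. Its layer and its symbol are
$$(T_KX)(x)=\sum_pK_pX(x+p),\qquad K(z)=\sum_pK_pz^p .$$
Composing layers multiplies symbols. The singular values of $T_K$ are those of the matrices $K(z)$, $z\in\mu_n^d$ (Sedghi et al., 2019). We put $\|K\|=\|T_K\|_2$ and write $\|\cdot\|_*$ for the nuclear norm. A kernel *acts along* $S\subseteq\{1,\dots,d\}$ if its symbol depends only on $z_S=(z_i)_{i\in S}$.

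### 3.2 Factorized Convolutional Layers

A *schedule* is a sequence $\mathcal S=(S_1,\dots,S_L)$ of sets of axes whose union is $\{1,\dots,d\}$. An empty set stands for a pointwise convolution. Define
$$\|K\|_{\mathcal S}=\inf\Big\{\prod_t\|A_t\| : T_K=T_{A_L}\cdots T_{A_1},\ A_t\text{ acts along }S_t\Big\}.$$
The factors may have any filter sizes and any numbers of channels. A layer is a composition of 1-Lipschitz factors of these shapes if $\|K\|_{\mathcal S}<1$, and it is not if $\|K\|_{\mathcal S}>1$. The *loss* of the schedule is
$$\Gamma_{\mathcal S}(k,n)=\sup_K\frac{\|K\|_{\mathcal S}}{\|K\|},$$
taken over nonzero kernels of filter size $k$ with any $c_{\rm in}$ and $c_{\rm out}$.

An axis is *open* from the first step that contains it to the last one, inclusive. Let $\omega$ be the largest number of axes open at one step, and put
$$\gamma=k^{(d-\omega)/2}.$$

We need one lemma to construct factorizations and one to obstruct them. A *window* is a real matrix $M$ indexed by $U\times V$, where $U,V\subseteq\mathbb Z_n$, such that $\sum_{u+v=p}M_{uv}=1$ for every $p\in[k]$.

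**Lemma 1.** *Let $S$ be a set of axes, and let $M_i$ be a window on $U_i\times V_i$ for each $i\notin S$. Every kernel of filter size $k$ can be written as*
$$K(z)=\Big(\prod_{i\notin S}A_i(z_i)\Big)\,B(z_S)\,\Big(\prod_{i\notin S}C_i(z_i)\Big),$$
*with any prescribed order in each product. Here $B$ has filter size $k$ and $\|B\|\le\|K\|$. The kernels $A_i$ and $C_i$ are supported in $U_i$ and $V_i$, and $\|A_i\|\|C_i\|=\|M_i\|_*$.*

*Proof.* Given in Appendix A.1.

**Lemma 2.** *For every schedule there is a real kernel $G$ of filter size $k$, with $c=2k^{d-\omega}$ input and output channels, such that:*

1. *$G$ is a composition of $d$ one-dimensional kernels whose symbols are unitary on the whole unit circle.*
2. *If $A_1,\dots,A_L$ are complex matrix functions on $\mu_k^d$ whose product is $c\times c$, and $A_t$ depends only on $z_{S_t}$, then*
$$\Big|k^{-d}\sum_{z\in\mu_k^d}\operatorname{tr}\big(G(z)^*A_L(z)\cdots A_1(z)\big)\Big|\le\frac c\gamma\prod_t\max_z\|A_t(z)\|.\tag{1}$$

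*Proof.* Given in Appendix A.2.

The bounds that follow from the two lemmas coincide.

**Theorem 1.** *For every schedule and every multiple $n$ of $k$,*
$$\Gamma_{\mathcal S}(k,n)=k^{(d-\omega)/2},$$
*and the orthogonal convolution $G$ attains this value. For arbitrary $n\ge k$,*
$$\big(1-2\sqrt{dk/n}\big)\,\gamma\le\Gamma_{\mathcal S}(k,n)\le\gamma .$$

*Proof.* Given in Appendix A.3.

The format of Senderovich et al. is $(\varnothing,\{1,\dots,d\},\varnothing)$, which has $\omega=d$ and no loss. The fully split train $(\{1\},\dots,\{d\})$ has $\omega=1$ and loses $k^{(d-1)/2}$. Its worst kernel factorizes with no loss in the opposite order.

## 4 Applications and Extensions

We apply Theorem 1 to tensor formats. We then allow the factors to be nonlinear, and finally restrict their filter sizes.

### 4.1 Which Formats Expose Singular Values

**Corollary 1.** *Let $k$ divide $n$.*

*(a) We have $\omega=d$ if and only if every kernel of filter size $k$ has a factorization along $\mathcal S$ of the following kind: one factor has the same set of nonzero singular values as the layer, all earlier factors are isometries, and all later factors are transposes of isometries. With one-dimensional factors, the shortest such schedule has $2d-1$ steps.*

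*(b) There is an orthogonal convolution of filter size $k$ with the following property. Every factorization into pointwise and one-dimensional convolutions that uses each axis once, in any order, has product of norms at least $k^{(d-1)/2}$.*

*Proof.* Given in Appendix B.1.

Part (b) covers the CP, tensor-ring and Tucker formats with one core per spatial mode. Indeed, contracting the input with one core at a time, and carrying unsummed indices as channels, gives such a factorization. So the theorem of Senderovich et al. has no core-by-core analogue in these formats. It can still be applied after the spatial cores are merged.

### 4.2 Nonlinear Factors

An *$S$-slice* is a set of positions obtained by fixing the coordinates outside $S$. A map between signal spaces *acts along $S$* if its output on each $S$-slice depends only on its input on that slice. It may be an arbitrarily deep nonlinear network, and it need not commute with translations.

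**Theorem 2.** *Let $k$ divide $n$. Let $X$ have period $k$ along every axis and independent standard Gaussian entries on $[k]^d$. For every $\Lambda\ge0$,*
$$\min_f\frac{\mathbb E\|f(X)-T_GX\|^2}{\mathbb E\|T_GX\|^2}=\Big(1-\frac\Lambda\gamma\Big)_+^2 .$$
*The minimum is over all $f=f_L\circ\dots\circ f_1$ such that each $f_t$ is Lipschitz and acts along $S_t$, and $\prod_t\operatorname{Lip}(f_t)\le\Lambda$.*

*Proof.* Given in Appendix B.2.

The minimum is attained by scaling the target layer down, so nonlinearities gain nothing.

### 4.3 Short Filters

The lossless factorization in Theorem 1 uses filters as long as the image. Consider instead the palindromic schedule $(\{1\},\dots,\{d\},\dots,\{1\})$ with $d\ge2$, $k=2\kappa+1$, and outer filters of length $m>\kappa$. Precisely, the middle factor has filter size $k$, the later factors are supported in $[m]$, and the earlier ones in $\kappa-[m]$. Let $\Gamma^{(m)}(k,n)$ be the loss under these restrictions.

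The case $m=\kappa+1$ is the natural parametrization of a layer, since every choice of factors then gives a kernel of filter size $k$.

**Theorem 3.** *(a) If $n\ge m+\kappa$, then*
$$\Gamma^{(m)}(k,n)\le\Big(\frac{m+3\kappa}{m-\kappa}\Big)^{(d-1)/2}.$$
*(b) If $m=\kappa+1$ and $m$ divides $n$, then, uniformly in $n$,*
$$\Gamma^{(m)}(k,n)=\Big(\frac2\pi\ln k+O_d(1)\Big)^{d-1}.$$

*Proof.* Given in Appendix B.3.

Thus the loss is unbounded in $k$ for the shortest filters, and bounded once $m\ge(\frac12+\varepsilon)k$. For example, a $k\times1$, $1\times k$, $k\times1$ sequence loses less than $\sqrt5$ on large enough images, while a $k\times1$, $1\times k$ pair loses $\sqrt k$.

## 5 Examples

### 5.1 Common Schedules

The table evaluates Theorems 1 and 2. Its last column is the smallest relative root-mean-square error on $G$ for 1-Lipschitz factors.

| $d$ | Schedule | $\omega$ | Loss | Error for $k=3$ / $k=7$ |
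|---|---|---|---|---|
| 2 | $\{1,2\}$ | 2 | $1$ | 0 / 0 |
| 2 | $1,2$ | 1 | $\sqrt k$ | 42% / 62% |
| 2 | $1,2,1$ | 2 | $1$ | 0 / 0 |
| 3 | $\{1,2\},3$ | 2 | $\sqrt k$ | 42% / 62% |
| 3 | $1,2,3$ | 1 | $k$ | 67% / 86% |
| 3 | $1,2,3,1$ | 2 | $\sqrt k$ | 42% / 62% |
| 3 | $1,2,3,1,2$ | 3 | $1$ | 0 / 0 |

### 5.2 Random Kernels

Growth like $\sqrt k$ also occurs for kernels drawn at random.

**Proposition 1.** *Let $d=2$ and $\mathcal S=(\{1\},\{2\})$, and fix $n\ge k$. Let $K$ have filter size $k$, $c$ input and output channels, and independent standard Gaussian entries. There is an absolute constant $C$ such that, with probability tending to one as $c\to\infty$,*
$$\Big|\frac{\|K\|_{\mathcal S}}{\|K\|}-\frac4{3\pi}\sqrt k\,\Big|\le C .$$

*Proof.* Given in Appendix B.4.

## 6 Conclusion

Core-by-core control is lossless exactly when all axes are open at a common step. Each axis missing from the best step costs a factor $\sqrt k$.

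These results concern expressivity, and we have not tested their effect on training. The optimal factorizations are wide, so they are not compression schemes. The exact constants assume periodic convolutions of stride one and a divisibility condition on $n$. In a deep network the relevant schedule is that of all blocks used to imitate a layer, so the loss can be avoided by returning to earlier axes.

## A Factorized Convolutional Layers

### A.1 Proof of Lemma 1

We first remove one axis $i$, with window $M$ on $U\times V$. Let $z'$ denote the other variables, and write $K(z)=\sum_{p\in\mathbb Z_n}K_{(p)}(z')z_i^p$. Then $K_{(p)}=0$ for $p\notin[k]$. Define the block matrix
$$H(z')=\big[K_{(u+v)}(z')\big]_{u\in U,\,v\in V}.$$
If $U=V=\mathbb Z_n$, the row permutation $u\mapsto-u$ turns it into the block circulant with symbol $z_i\mapsto K(z)$. In general it is a submatrix of this one, so $\|H\|\le\|K\|$.

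Write the SVD of $M$ as $\sum_{s=1}^rg_sh_s^\top$ with $\|g_s\|^2=\|h_s\|^2=\sigma_s(M)$. Form the row $g(z_i)=(g_{su}z_i^u)_{s,u}$ and the column $h(z_i)=(h_{sv}z_i^v)_{s,v}$. Both have squared length $\|M\|_*$, and
$$(g(z_i)\otimes I)\,(I_r\otimes H(z'))\,(h(z_i)\otimes I)=\sum_{u,v}M_{uv}z_i^{u+v}K_{(u+v)}(z')=K(z).$$

The middle factor is a real kernel of filter size $k$, so we can repeat the step for every axis outside $S$. The left factors multiply to a Kronecker product of the rows $g$ and an identity, and likewise on the right. A Kronecker product can be applied one factor at a time in any order. ∎

### A.2 Proof of Lemma 2

Put $\zeta=e^{2\pi\mathrm i/k}$ and index $\mu_k^d$ by $z=\zeta^a$, $a\in\mathbb Z_k^d$. By scaling, assume $\|A_t(a)\|\le1$. Write $A=A_L\cdots A_1$.

**Step 1: chains.** Number the axes in order of opening. We partition them into $\omega$ chains so that two axes of one chain are never open together. This is the greedy colouring of an interval graph: when an axis opens, at most $\omega-1$ earlier axes are open, so some chain can take it. No chain is empty, since $\omega$ axes are open together at some step.

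Call a pair $i<j$ of consecutive axes of a chain a *link*. There are $d-\omega$ links. Define
$$\varphi(a)=\prod_{\text{links }(i,j)}\zeta^{a_ia_j}.$$

**Step 2: an inequality for $\varphi$.** We claim that, for contractions $A_t(a_{S_t})$ of any compatible sizes,
$$\Big\|k^{-d}\sum_a\overline{\varphi(a)}\,A(a)\Big\|\le\gamma^{-1}.\tag{2}$$

Tensor the channel spaces with one register $\mathbb C^k$ per chain. The axes of $S_t$ are all open at step $t$, so they lie in different chains. Let $\tilde A_t$ be the block-diagonal contraction that applies $A_t$, reading each $a_i$, $i\in S_t$, from the basis index of the register of its chain.

Apply $\tilde A_1,\dots,\tilde A_L$ in turn. For each link $(i,j)$, just before the step at which $j$ opens, apply the unitary $k^{-1/2}(\zeta^{-ll'})_{l,l'}$ to the register of that chain. At the start and at the end, contract every register with the unit vector $k^{-1/2}(1,\dots,1)$. The resulting operator is a contraction.

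Expand it in the standard bases of the registers. A register changes only at a Fourier matrix, which occurs after one axis of its chain has closed and before the next opens. The terms are therefore indexed by one value $a_i$ per axis. The end vectors contribute $k^{-\omega}$, and the Fourier matrices contribute $k^{-(d-\omega)/2}\overline{\varphi(a)}$. So the contraction equals
$$k^{-(d+\omega)/2}\sum_a\overline{\varphi(a)}A(a).$$
Dividing by $\gamma$ gives (2).

**Step 3: a unitary kernel that carries $\varphi$.** On $\mathbb C^k$ let $Ze_l=\zeta^le_l$ and $Ye_l=e_{l+1}$, with indices modulo $k$. Then $ZY=\zeta YZ$.

Take the tensor product of one copy of $\mathbb C^k$ per link. Let $P_i$ act as $Z$ on the link that starts at $i$, as $Y$ on the link that ends at $i$, and as the identity on all other links. Then $P_i$ is unitary and $P_i^k=I$. For a link $(i,j)$ we have $P_iP_j=\zeta P_jP_i$, and all other pairs commute.

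Let $P_i=\sum_{p\in[k]}\zeta^p\Pi_{i,p}$ be the spectral decomposition, and set
$$W_i(z_i)=\sum_{p\in[k]}z_i^p\,\Pi_{i,p},\qquad W(z)=W_1(z_1)\cdots W_d(z_d).$$
Each $W_i$ is unitary on the unit circle, and $W$ has filter size $k$. Since $W_i(\zeta^{a_i})=P_i^{a_i}$, reversing the product gives
$$W(\zeta^a)=\varphi(a)R(a),\qquad R(a)=P_d^{a_d}\cdots P_1^{a_1}.$$
Group the axes by the step at which they open. This writes $R=R_L\cdots R_1$, with $R_t$ unitary and depending only on $a_{S_t}$.

Suppose now that $A$ has the same size as $W$. With $v=\sum_le_l\otimes e_l$,
$$\operatorname{tr}\big(W(\zeta^a)^*A(a)\big)=\overline{\varphi(a)}\;v^*\big(A(a)\otimes\overline{R(a)}\big)v .$$
Apply (2) to the contractions $A_t\otimes\overline{R_t}$. As $\|v\|^2=k^{d-\omega}$, this proves (1) for $W$, with $k^{d-\omega}$ in place of $c$.

**Step 4: real coefficients.** Let $G$ be obtained by replacing each coefficient $B$ of $W$ by
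$$\begin{pmatrix}\operatorname{Re}B&-\operatorname{Im}B\\ \operatorname{Im}B&\operatorname{Re}B\end{pmatrix}.$$
This replacement respects products, and a constant unitary $Q$ satisfies
$$Q^*G(z)Q=W(z)\oplus\overline{W(\bar z)}.\tag{3}$$
The same holds for each $W_i$, which gives property 1.

The second block in (3) obeys the same inequality as the first, by conjugation and the substitution $z\mapsto\bar z$. Each diagonal block of $Q^*AQ$ is again a product of contractions depending on $z_{S_1},\dots,z_{S_L}$. Adding the two inequalities gives (1). ∎

### A.3 Proof of Theorem 1

**Upper bound.** Choose a step $t$ with $\omega$ open axes. Apply Lemma 1 with $S=S_t$ and the following constant windows.

| Axis $i\notin S_t$ | $U_i$ | $V_i$ | Entries | Nuclear norm |
|---|---|---|---|---|
| already closed | $\{0\}$ | $[k]$ | $1$ | $\sqrt k$ |
| not yet opened | $[k]$ | $\{0\}$ | $1$ | $\sqrt k$ |
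| open | $\mathbb Z_n$ | $\mathbb Z_n$ | $1/n$ | $1$ |

If $C_i$ is not pointwise, axis $i$ occurs before step $t$, and we place $C_i$ at such a step. If $A_i$ is not pointwise, axis $i$ occurs after step $t$, and we place $A_i$ there. Pointwise factors are merged with $B$, and unused steps are identities. Exactly $d-\omega$ axes are not open at step $t$, so the product of norms is at most $\gamma\|K\|$.

**Lower bound.** Identify $\mathbb Z_n^d$ with $[n]^d$. For $z\in\mu_k^d$, let $D_z$ multiply a complex signal by $z^x$ at position $x$. Let $E$ send $\xi\in\mathbb C^c$ to the constant signal $n^{-d/2}\xi$. Then $E_z=D_zE$ is an isometry.

Let $J=J_L\cdots J_1$, where each $J_t$ is a linear map that is block diagonal with respect to the $S_t$-slices (Sec. 4.2). Then $D_z^*J_tD_z$ depends only on $z_{S_t}$, and
$$E_z^*JE_z=E^*(D_z^*J_LD_z)\cdots(D_z^*J_1D_z)E .$$
Lemma 2 therefore gives
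$$\Big|k^{-d}\sum_{z\in\mu_k^d}\operatorname{tr}\big(G(z)^*E_z^*JE_z\big)\Big|\le\frac c\gamma\prod_t\|J_t\|.\tag{4}$$

Apply this to a factorization of $J=T_G$, noting that $\|G\|=1$. If $k$ divides $n$, then $T_GE_z=E_zG(z)$. The left side of (4) equals $c$, and so $\|G\|_{\mathcal S}\ge\gamma$.

For general $n$, the signals $T_GE_z\xi$ and $E_zG(z)\xi$ agree on $[n-k+1]^d$. Let $\Pi$ be the projection onto the other positions, which form a fraction at most $dk/n$ of the image. Then
$$\|E_z^*T_GE_z-G(z)\|=\|E_z^*\Pi\,(T_GE_z-E_zG(z))\|\le2\sqrt{dk/n}.$$
Hence the left side of (4) is at least $c(1-2\sqrt{dk/n})$. ∎

## B Proofs for Secs. 4 and 5

### B.1 Proof of Corollary 1

(a) A factorization of the stated kind has product of norms $\|K\|$, so Theorem 1 forces $\omega=d$.

Conversely, if $\omega=d$, every window in A.3 has rank one, nuclear norm one, and $U=V=\mathbb Z_n$. In A.1 the vectors $g$ and $h$ then have unit length. The matrix $H$ is the full block circulant up to a row permutation, so the set of singular values is preserved.

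If all axes are open at a step that contains one axis, each of the other $d-1$ axes occurs both before and after it. This requires $2d-1$ steps, and the palindromic schedule has exactly that many.

(b) Take the direct sum of the kernels $G$ for all $d!$ orders of the axes. In a given factorization, merge the pointwise factors with their neighbours and restrict to the channels of the summand for that order. Neither operation increases the product of norms, so Theorem 1 applies. ∎

### B.2 Proof of Theorem 2

By A.3, the map $\min(1,\Lambda/\gamma)\,T_G$ is admissible, and it attains the stated value.

For the lower bound we may assume that each $f_t$ is smooth. Indeed, Gaussian smoothing preserves the slice structure, does not increase the Lipschitz constant, and approximates $f_t$ uniformly. At every point, the Jacobian $Df$ is then a product to which (4) applies.

The covariance of $X$ is $(n/k)^dP$, where $P=\sum_{z\in\mu_k^d}E_zE_z^*$ is the projection onto $k$-periodic signals. Gaussian integration by parts, the identity $T_GE_z=E_zG(z)$, and (4) give
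$$\mathbb E\langle T_GX,f(X)\rangle=\Big(\frac nk\Big)^d\,\mathbb E\sum_{z\in\mu_k^d}\operatorname{tr}\big(G(z)^*E_z^*Df(X)E_z\big)\le\frac\Lambda\gamma\,cn^d .$$
Since $\mathbb E\|T_GX\|^2=cn^d$, we obtain
$$\mathbb E\langle T_GX,\,T_GX-f(X)\rangle\ge(1-\Lambda/\gamma)\,\mathbb E\|T_GX\|^2 .$$
The Cauchy–Schwarz inequality finishes the proof. ∎

### B.3 Proof of Theorem 3

By Lemma 1, any window $M$ on $[m]\times(\kappa-[m])$ gives $\Gamma^{(m)}\le\|M\|_*^{d-1}$.

**Part (a).** We use a matrix form of the de la Vallée Poussin kernel. Index the columns by $v'=\kappa-v\in[m]$. Since $n\ge m+\kappa$, the window condition says that each diagonal $u-v'=t$ with $|t|\le\kappa$ sums to one.

Let $\mathbf 1\in\mathbb R^m$ be the all-ones vector and $\chi$ the indicator of $[\kappa]$. Put
$$M=\frac{\mathbf 1\mathbf 1^\top-\chi\chi^\top}{m-\kappa}.$$
The diagonal $t$ of the numerator sums to $(m-|t|)-(\kappa-|t|)=m-\kappa$, as required. The two nonzero eigenvalues of the numerator have sum $m-\kappa$ and product $-\kappa(m-\kappa)$. Its nuclear norm is therefore $\sqrt{(m-\kappa)(m+3\kappa)}$, which proves (a).

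**Upper bound in (b).** Now $k=2m-1$ and $U=V=[m]$. Let $b_u=4^{-u}\binom{2u}u$, $u\in[m]$, be the first Taylor coefficients of $(1-x)^{-1/2}$. Let $\tilde b$ be $b$ in reverse order, and put
$$s_j=\sum_{u,v\in[m],\ u+v=j}b_ub_v .$$
Then $s_j=1$ for $j\in[m]$. Hence the antidiagonal $u+v=m-1+t$ of $bb^\top+\tilde b\tilde b^\top$ sums to $1+s_{m-1+|t|}$. It has $m-|t|$ entries, so the following matrix is a window:
$$M=bb^\top+\tilde b\tilde b^\top-R,\qquad R_{uv}=\rho_{|u+v-m+1|},\qquad\rho_t=\frac{s_{m-1+t}}{m-t}.$$

We claim that $\|R\|_*=1$. Reversing the columns of $R$ gives the Toeplitz matrix $(\rho_{|u-v|})$, whose trace is $m\rho_0=1$. It suffices to show that this matrix is positive semidefinite.

We have $b_u=\mathbb E\,x^u$ for $x=\cos^2\theta$ with $\theta$ uniform. Let $y$ be an independent copy of $x$, let $\lambda$ be independent and uniform on $[0,1]$, and put $\sigma=\lambda/x+(1-\lambda)/y\ge1$. With $N=m-1-t$,
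$$\rho_t=\mathbb E\Big[\frac{(xy)^{m-1}}{N+1}\sum_{l=0}^Nx^{-l}y^{-(N-l)}\Big]=\mathbb E\big[(xy)^{m-1}\sigma^N\big]=\mathbb E\big[(xy\sigma)^{m-1}\sigma^{-t}\big].$$
The matrix $(\sigma^{-|u-v|})$ is positive semidefinite for $\sigma\ge1$, and the claim follows.

Finally, $b_u^2\le1/(\pi u)$ for $u\ge1$, so
$$\|M\|_*\le2\|b\|^2+1\le\frac2\pi\ln k+4 .$$

**Lower bound in (b).** Put $q=d-1$, $z=(z_1,\dots,z_q)$ and $w=z_d$. We build a kernel that applies a different translation at each frequency $w_s\in\mu_m$, $s\in[m]$.

Let $\Phi(w)=(m^{-1}\sum_{p\in[m]}w^p)^2$, a shifted Fejér kernel of degree $k-1$. It equals one at $w=1$ and vanishes on the rest of $\mu_m$. By Parseval's identity, $\sum_s|\Phi(w/w_s)|=1$ whenever $|w|=1$. For multi-indices $j_s\in[k]^q$ chosen below, set
$$F(z,w)=\sum_{s\in[m]}\Phi(w/w_s)\,z^{j_s}.$$
Then $|F|\le1$ on the torus and $F(z,w_s)=z^{j_s}$. As in (3), $F$ is a block of a real two-channel kernel of filter size $k$ and norm one.

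Take an admissible factorization of that kernel, with product of norms $\Lambda$. Restricting to the block gives $F(z,w)=A(z)B(w)C(z)$. Here $A$ is a row and $C$ a column, both supported in $[m]^q$, and $\|A\|\|B\|\|C\|\le\Lambda$. Let $\alpha_u$ and $\beta_v$ be the lengths of their coefficients $A_u$ and $C_v$. Parseval's identity gives $\|\alpha\|\le\|A\|$ and $\|\beta\|\le\|C\|$.

Let $H_j$ be the $0/1$ matrix on $[m]^q\times[m]^q$ with ones where $u+v=j$. It has norm one. Since $w_s\in\mu_n$ and $n\ge k$, we may compare the coefficients of $z^{j_s}$ at $w=w_s$:
$$1=\sum_{u+v=j_s}A_uB(w_s)C_v\le\|B\|\,\alpha^\top H_{j_s}\beta .$$
Averaging over $s$ yields
$$1\le\Lambda\,\Big\|\frac1m\sum_sH_{j_s}\Big\|.\tag{5}$$

It remains to choose the $j_s$. Let $h=\lfloor m/2\rfloor$ and $\ell=\sum_{j<h}\frac1{j+1}=\ln k+O(1)$. Let $\nu$ be the probability measure on $[k]$ that gives mass $\frac1{2\ell(j+1)}$ to each of $j$ and $k-1-j$, for $j<h$.

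For $q=1$, the matrix $2\ell\,\mathbb E_\nu H_j$ consists of two corner blocks with disjoint rows and columns. Up to reversal, each is entrywise dominated by the Hilbert matrix $(\frac1{u+v+1})$, whose norm is at most $\pi$. Taking Kronecker products, we get $\|\mathbb EH_j\|\le(\pi/2\ell)^q$ for $j\sim\nu^{\otimes q}$.

Draw the $j_s$ independently from $\nu^{\otimes q}$. The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) implies that $m$ independent centred $N\times N$ matrices of norm at most $2$ have a sum of expected norm at most $\sqrt{8m\ln2N}+\frac23\ln2N$. With $N=m^q$, some choice of the $j_s$ therefore satisfies
$$\Big\|\frac1m\sum_sH_{j_s}\Big\|\le\Big(\frac\pi{2\ell}\Big)^q+O_d\Big(\sqrt{\frac{\ln m}m}\Big).$$
By (5), $\Lambda\ge(2\ell/\pi)^q-o(1)$ as $k\to\infty$. This matches the upper bound. ∎

### B.4 Proof of Proposition 1

Let $N$ be the $kc\times kc$ matrix with block $K_{(p,q)}$ in block row $q$ and block column $p$. With $r(z)=(1,z,\dots,z^{k-1})\otimes I_c$, we have $K(z)=r(z_2)\,N\,r(z_1)^\top$.

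**Lower bound.** A factorization $K(z)=A_2(z_2)A_1(z_1)$ gives $K_{(p,q)}=A_{2,q}A_{1,p}$. So $N$ is a block column times a block row. The symbols of $A_1$ and $A_2$ have rank at most $c$, and Parseval's identity bounds the Frobenius norms of the column and the row by $\sqrt c\,\|A_2\|$ and $\sqrt c\,\|A_1\|$. Hence $\|K\|_{\mathcal S}\ge\|N\|_*/c$.

**Upper bound.** Take the SVD $N=U\Sigma V^\top$, and set $A_2=r(z_2)U\Sigma^{1/2}$ and $A_1=\Sigma^{1/2}V^\top r(z_1)^\top$. Then $\|A_2(z)\|^2/k$ is the norm of the compression of $H=U\Sigma U^\top$ to the range of $r(z)^*$. This range lies in the complexification of a fixed real subspace of dimension at most $2c$.

Given $\Sigma$, the law of $H$ is invariant under orthogonal conjugation. For a fixed real unit vector $x$, concentration on the sphere gives
$$\Pr\Big(\Big|x^\top Hx-\frac{\|N\|_*}{kc}\Big|>\tau\|N\|\Big)\le2e^{-c_0kc\tau^2},$$
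with $c_0>0$ absolute. Let $\tau$ be a large constant times $k^{-1/2}$. Take a union bound over the $n$ values of $z$ and, for each, a $\frac14$-net of at most $9^{2c}$ unit vectors in the real subspace. Argue in the same way for $A_1$. With probability tending to one,
$$\|A_1\|^2,\ \|A_2\|^2\le\frac{\|N\|_*}c+C'\sqrt k\,\|N\|,$$
with $C'$ absolute.

**Asymptotics.** An $s\times s$ matrix with i.i.d. centred real or complex entries of variance one and finite fourth moment has norm $(2+o(1))\sqrt s$. By the quarter-circle law, its nuclear norm is $(\frac8{3\pi}+o(1))s^{3/2}$. Both statements hold in probability (Bai and Silverstein, 2010).

Apply them to $N$ and to the $n^2$ matrices $K(z)/k$. This gives
$$\|K\|=(2+o(1))\,k\sqrt c,\qquad\|K\|_{\mathcal S}=\Big(\frac8{3\pi}\sqrt k+O(1)\Big)k\sqrt c,$$
with an absolute implied constant. Dividing proves the proposition. ∎
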